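# The Sample Complexity of Learning Worst-Case Information States in Finite Partially Observed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case control requires the set of all outputs that can follow each history. When the dynamics are unknown, these sets must be learned from episodes with random disturbances. In this paper, we determine how many episodes this takes for finite systems with observable costs, $n$ hidden states, and independent, identically distributed training disturbances that take $k$ values, each with probability at least $1/(4k)$. For fixed $k$ and fixed action and output sets, learning an approximate information state with Hausdorff error below $1/2$ takes $\exp(\Theta(n^{2k-1}))$ episodes in the worst case. The exponent $2k-1$ falls to $k$ if the disturbance law is known, and to $1$ if it is known to be uniform. Learning a near-optimal strategy has the same complexity, capped at an exponential of the effective horizon. When the disturbance and action sets grow linearly with $n$, the complexity is doubly exponential in each of these settings except the uniform one.

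## I. Introduction

An agent in a safety-critical application must account for every outcome that can occur, however unlikely it is. Non-stochastic control meets this requirement by replacing conditional distributions with conditional ranges. For discounted problems with observable costs, Dave, Faros, Venkatesh and Malikopoulos [1] define *approximate information states*, which predict these ranges up to a Hausdorff error. They bound the resulting performance loss, in analogy with the stochastic theory of [2]. Since a range is never observed directly, they train their representation on episodes with randomized disturbances and rely on the samples to reveal the ranges eventually. We ask how long this must take when *no disturbance is rare*.

Related questions have been studied in three settings.

1. *Expected costs.* Learning in partially observed systems can require exponentially many episodes, although polynomially many suffice when observations are informative [3], [4].
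2. *Worst-case costs with an observed state.* Regret bounds are given in [5].
3. *Black-box testing.* Daca et al. [6] study labelled Markov chains whose nonzero transition probabilities are bounded below. They show that the finite-trace distance can be estimated from samples. The total variation distance cannot be estimated in general, but it can when the probabilities have finite precision.

The last setting is closest to ours. None of these results quantifies the data needed to learn which outputs of a partially observed system are *possible*.

A natural guess is $\exp(\Theta(n))$ episodes. That many suffice to exercise every reachable hidden transition, and traces of length $2n$ determine the output distribution. We show that this guess is right when the disturbance law is known to be uniform and wrong in general.

This paper makes three contributions:

1. We give a learner that recovers an exact information state from episodes of length $2n$ (Theorem 1).
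2. We construct pairs of systems that have different conditional ranges, yet nearly identical output distributions under every strategy (Theorem 2).
3. We obtain matching orders for the logarithm of the sample complexity under four kinds of prior knowledge, for fixed alphabets (Theorem 3). For growing alphabets we obtain doubly exponential bounds (Theorem 4).

The upper bound combines the equivalence test for probabilistic automata [7] with a bound on polynomial minima [8]. The lower bound borrows four known devices: chains of powers [8, Example 13], von Neumann's coin [9], the simulation of signed weights by probabilities [10], and small automata whose common words are all long [11]. The new step is a cancellation (Lemma 6) that lets two systems conceal a feasible cost by using every free parameter of *both* disturbance laws.

Section II states the learning problems. Section III proves the upper bounds, and Section IV proves the lower bounds and combines the two. Section V works through an example, and Section VI concludes.

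### A. Notation and Preliminaries

**1) Ranges:** As in [1], $[[\mathsf X\,|\,\mathsf y]]$ is the set of values of $\mathsf X$ consistent with $\mathsf y$, and $\mathcal H$ is the Hausdorff distance.

**2) Words:** The number of occurrences of a letter $j$ in a word $a$ is $|a|_j$.

**3) Polynomial minima:** For a polynomial $G$, let $\|G\|_1$ be the sum of the absolute values of its coefficients. We use the following case of [8, Theorem 1]. Let $v\ge2$, and let a compact convex polytope in $\mathbb R^v$ be defined by $J$ linear inequalities with integer coefficients. Let $G$ be an integer polynomial of degree at most an even number $D\ge2$. Suppose that all these coefficients are bounded in absolute value by $L\ge2v+2J$. If $G$ is positive on the polytope, then its minimum there is at least
$$
(16LD^v)^{-v(2D)^v}.\tag{1}
$$

## II. Problem Formulation

We consider finite sets of actions $\mathcal U$, observations $\mathcal Y$ and costs $\mathcal C$, and a disturbance set $\mathcal W=\{0,\dots,k-1\}$. A *system* $\Sigma$ has at most $n$ states, a fixed initial state, and dynamics
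$$
(X_{t+1},Z_t)=F(X_t,U_t,W_t),\qquad Z_t=(C_t,Y_{t+1})\in\mathcal C\times\mathcal Y.
$$
The agent observes $Z_t$, but neither $X_t$ nor $W_t$. Its memory is the *trace* $M_t=(U_0,Z_0,\dots,U_{t-1},Z_{t-1})$. A trace is *feasible* if some disturbance sequence produces its outputs under its actions. Two systems are *equivalent* if they have the same feasible traces.

A strategy $\boldsymbol g$ maps traces to actions. For $\gamma\in(0,1)$, its normalized worst-case cost is
$$
\mathcal J(\boldsymbol g):=(1-\gamma)\sup_{w_0,w_1,\dots}\ \sum_{t\ge0}\gamma^tc_t .
$$

A *learner* knows $n$ and the alphabets, but not $\Sigma$. It runs at most $N$ episodes, each from the initial state. It may choose its actions and the finite length of each episode adaptively and at random, and its computation is unrestricted. It must solve one of two problems.

**Problem 1.** Given $\delta\in[0,1/2)$, output a bounded metric space $(\hat{\mathcal S},\eta)$, maps $\hat S_t=\hat\sigma_t(M_t)$, and nonempty predicted ranges $\mathcal K(\hat s,u)\subseteq\mathcal C\times\hat{\mathcal S}$ such that
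$$
\mathcal H\big([[C_t,\hat S_{t+1}\,|\,m_t,u_t]],\ \mathcal K(\hat\sigma_t(m_t),u_t)\big)\le\delta\tag{2}
$$
for all $t$, all feasible $m_t$ and all $u_t$. Pairs are compared in the metric $|c-c'|+\eta(\hat s,\hat s')$.

This asks for an approximate information state [1, Definition 5], together with the ranges that its dynamic program uses. The size of the representation is unrestricted.

**Problem 2.** Given $\gamma$ and $\varepsilon\in(0,1/4]$, output a strategy with $\mathcal J(\boldsymbol g)\le\inf_{\boldsymbol g'}\mathcal J(\boldsymbol g')+\varepsilon$.

The *effective horizon* $H$ is the least integer with $\gamma^H\le\varepsilon$. We make two assumptions throughout.

**Assumption 1.** We have $k\ge2$, $|\mathcal U|\ge2$ and $\{0,\frac12,1\}\subseteq\mathcal C\subseteq[0,1]$.

**Assumption 2.** During training, the disturbances are independent with a common law $\mu$. This law is *admissible*, meaning that $\mu(w)\ge1/(4k)$ for all $w$.

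We distinguish four regimes and attach an exponent $r$ to each.

| Regime | The learner's knowledge of $\mu$ | $r$ |
|---|---|---|
| R1 | $\mu$ is promised to be uniform | $1$ |
| R2 | $\mu$ is given exactly | $k$ |
| R3 | $\mu$ is presumed uniform, without a promise | $k$ |
| R4 | $\mu$ is unknown | $2k-1$ |

In R1, R2 and R4, the answer must be correct with probability at least $2/3$ for every system and every allowed law. In R3, this is required only when $\mu$ is uniform. For other admissible laws the learner may abstain, but it must give a wrong answer with probability at most $1/3$.

We denote by $N_1$ and $N_2$ the least budgets $N$ for which Problems 1 and 2 can be solved.

## III. Learning from Random Episodes

In this section, we bound $N_1$ and $N_2$ from above using uniformly random actions. Let $\kappa:=4k|\mathcal U|$. We first reduce both problems to finding an equivalent system.

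**Lemma 1.** *Any system $\Sigma'$ equivalent to $\Sigma$ yields correct answers to Problem 1, with $\delta=0$, and to Problem 2.*

*Proof.* Let $\hat S_t$ be the conditional range of the state of $\Sigma'$, and use the discrete metric. This range evolves as $\hat S_{t+1}=\psi(\hat S_t,U_t,Z_t)$, where
$$
\psi(s,u,z):=\{x':F'(x,u,w)=(x',z)\text{ for some }x\in s,\ w\in\mathcal W\}.
$$
By equivalence, an output $z$ can follow a feasible $(m_t,u_t)$ in $\Sigma$ exactly when $\psi(\hat\sigma_t(m_t),u_t,z)\ne\emptyset$. For nonempty $s$, let $\mathcal K(s,u)$ consist of the pairs $(c,\psi(s,u,z))$ with $z=(c,y)$ and $\psi(s,u,z)\neq\emptyset$. Then (2) holds with $\delta=0$.

Since costs are observed, $\mathcal J$ depends only on the feasible traces. Thus an $\varepsilon$-optimal strategy for $\Sigma'$ is also one for $\Sigma$. ∎

One approach is to wait until every relevant trace has appeared.

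**Lemma 2.** *With probability at least $2/3$, a sample of $N(\ell):=\lceil\kappa^\ell(\ell\ln\kappa+2)\rceil$ episodes of length $\ell$ contains every feasible trace of that length. Consequently, $N_2\le N(H)$ and $N_1,N_2\le N(4^n)$.*

*Proof.* Each feasible trace has probability at least $\kappa^{-\ell}$, so there are at most $\kappa^\ell$ of them. The probability of missing one is at most $\kappa^\ell\exp(-N(\ell)\kappa^{-\ell})\le e^{-2}$. Shorter feasible traces are the prefixes of those of length $\ell$.

For $\ell=H$, choose a strategy that minimizes the worst-case cost of the first $H$ steps. The remaining normalized cost lies in $[0,\gamma^H]$, so this strategy is $\varepsilon$-optimal.

For $\ell=4^n$, choose any system with at most $n$ states whose feasible traces of length $\ell$ are the observed ones. Suppose that it is not equivalent to $\Sigma$, and take a shortest trace feasible in only one of the two. Its proper prefixes give distinct pairs of conditional state ranges, since a repetition could be cut out. Its length is therefore at most $4^n$, a contradiction. Lemma 1 completes the proof. ∎

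We can do much better by using the frequencies of short traces. Let $P_{\Sigma,\mu}(m)$ be the probability of the outputs of a trace $m$ when its actions are applied. Let $Q_{\Sigma,\mu}:=|\mathcal U|^{-2n}P_{\Sigma,\mu}$ be the law of an episode of length $2n$ under uniformly random actions.

**Lemma 3.** *If $\mu,\mu'$ are admissible and $Q_{\Sigma,\mu}=Q_{\Sigma',\mu'}$, then $\Sigma$ and $\Sigma'$ are equivalent.*

*Proof.* We use the standard argument of [7]. To each trace, associate the vector of joint probabilities of its outputs and the final state, listed for both systems. This vector has at most $2n$ entries, and appending a pair $(u,z)$ acts on it linearly.

The spans of the vectors of traces of length at most $\ell$ increase with $\ell$. Once two consecutive spans agree, they remain constant, so they stabilize by $\ell=2n$.

The difference $P_{\Sigma,\mu}-P_{\Sigma',\mu'}$ is a linear functional of the vector. It vanishes on traces of length $2n$, and on shorter traces by summation. Hence it vanishes on all traces. Finally, a trace is feasible exactly when its probability is positive. ∎

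Call $\mu'$ a *candidate law* if it is uniform in R1 and R3, equal to $\mu$ in R2, and admissible in R4. In every regime, the pair $(\mu,\mu')$ has exactly $v=r-1$ free real parameters. This is the origin of the exponents.

**Lemma 4.** *Fix $k$ and $\mathcal U$. There is a number $\Delta_n\ge\exp(-O(n^r))$ such that*
$$
\|Q_{\Sigma,\mu}-Q_{\Sigma',\mu'}\|_2^2\ge\Delta_n
$$
*for all inequivalent $\Sigma,\Sigma'$, all allowed laws $\mu$ and all candidate laws $\mu'$. In R1, we can take $\Delta_n=(k|\mathcal U|)^{-4n}$.*

*Proof.* Define
$$
G:=(k|\mathcal U|)^{4n}\|Q_{\Sigma,\mu}-Q_{\Sigma',\mu'}\|_2^2
=k^{4n}\sum_m\big(P_{\Sigma,\mu}(m)-P_{\Sigma',\mu'}(m)\big)^2,
$$
where the sum is over traces of length $2n$. In each free law, replace the probability of $0$ by one minus the sum of the others. Then $G$ is an integer polynomial in $v$ variables of degree at most $D:=4n$.

Fix an action sequence. Each disturbance sequence contributes its probability to exactly one trace, so the norms $\|P_{\Sigma,\mu}(m)\|_1$ sum to at most $(2k)^{2n}$. The same holds for $\Sigma'$. Therefore,
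$$
\|G\|_1\le4k^{4n}|\mathcal U|^{2n}(2k)^{4n}\le(k\kappa)^{4n}=:L.
$$
The parameters range over a compact convex polytope, defined by at most $2k$ inequalities with integer coefficients bounded by $4k$. By Lemma 3, $G$ is positive on it.

If $v=0$, then $G$ is a positive integer. If $v=1$, then $\min G\ge(DL^2)^{-D}$ by Appendix A. If $v\ge2$, then (1) applies. In each case, $\min G\ge\exp(-O(n^{v+1}))$, and $v+1=r$. ∎

**Theorem 1.** *Fix $k$ and $\mathcal U$. In each regime, $\lfloor12/\Delta_n\rfloor+1=\exp(O(n^r))$ episodes of length $2n$ suffice to solve Problem 1, with $\delta=0$, and Problem 2.*

*Proof.* Let $\hat Q$ be the empirical law of $N>12/\Delta_n$ episodes. The learner selects a system $\Sigma'$ and a candidate law $\mu'$ with $\|Q_{\Sigma',\mu'}-\hat Q\|_2^2\le3/N$, and answers as in Lemma 1. It abstains if there is no such pair.

Since $\mathbb E\|\hat Q-Q_{\Sigma,\mu}\|_2^2\le1/N$, Markov's inequality gives $\|\hat Q-Q_{\Sigma,\mu}\|_2^2\le3/N$ with probability at least $2/3$. On this event, any selected pair satisfies
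$$
\|Q_{\Sigma,\mu}-Q_{\Sigma',\mu'}\|_2^2\le12/N<\Delta_n,
$$
so $\Sigma'$ is equivalent to $\Sigma$. On the same event, the true pair is eligible whenever $\mu$ is a candidate law. Thus the learner answers whenever it is required to. ∎

## IV. Systems That Conceal a Feasible Cost

In this section, we show that Theorem 1 has the right exponent in every regime. Fix an integer $b\ge2$. For fixed $k$, we construct two systems with $O(b)$ states that require different answers, although their episodes differ by at most $2^{-b^r}$ in total variation.

### A. Chains of Biases

We begin by choosing two disturbance laws that together encode a chain of powers.

**Definition 1.** A *chain of length $r$* consists of admissible laws $\mu_0,\mu_1$, a number $\theta\in(0,\frac12]$, functions $\xi_j:\mathcal W\to\{-1,0,1\}$, and *owners* $o_j\in\{0,1\}$, for $0\le j<r$. Writing $\theta_j:=\theta^{b^j}$, we require the following.

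1. *Biases:* $\xi_0(w)=\mathbf 1\{w=0\}$, $o_0=0$, and $\xi_j$ has mean $\theta_j$ under $\mu_{o_j}$ for every $j<r$.
2. *Matched coin:* There is $p\in(0,1)$ such that, for each $i\in\{0,1\}$, some event of $b+1$ consecutive disturbances has probability $p$ under $\mu_i$. The event can be computed with one bit of memory and a step counter.

**Lemma 5.** *Each regime has a chain of length $r$. Both laws are uniform in R1, they coincide in R2, and $\mu_0$ is uniform in R3.*

*Proof.* Define
$$
\chi_1(w):=1-2\cdot\mathbf 1\{w=0\},\qquad
\chi_j(w):=\mathbf 1\{w=j\}-\mathbf 1\{w=1\}\quad(2\le j<k).
$$
Given $0\le\beta_j\le2^{-2^j}$, let $\mu[\beta_1,\dots,\beta_{k-1}]$ be the law with
$$
\mu(0)=\frac{1-\beta_1}2,\qquad
\mu(1)=\frac{(1+\beta_1)/2-\sum_{j\ge2}\beta_j}{k-1},\qquad
\mu(j)=\mu(1)+\beta_j\quad(j\ge2).
$$
It is admissible because $\beta_1\le1/4$ and $\sum_{j\ge2}\beta_j<1/8$. Under this law, $\chi_j$ has mean $\beta_j$. Unless we specify otherwise, the coin is the event that the first disturbance is $0$.

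*R1.* Take both laws uniform and $\theta=1/k$.

*R2.* Let $\theta\in(0,\frac12)$ solve $1-2\theta=\theta^b$. Take $\mu_0=\mu_1=\mu[\theta_1,\dots,\theta_{k-1}]$, with $\xi_j=\chi_j$ and $o_j=0$ for $j\ge1$. Then $\mu_0(0)=\theta$, as required.

*R3.* Take $\theta=1/k$, $\mu_0$ uniform and $\mu_1=\mu[\theta_1,\dots,\theta_{k-1}]$, with $\xi_j=\chi_j$ and $o_j=1$ for $j\ge1$. The coin under $\mu_1$ has probability $p=(1-k^{-b})/2$. Under $\mu_0$, the following events have the same probability:

- for odd $k$, the sum of the first $b$ disturbances is odd;
- for even $k$, the first $b$ disturbances are not all $0$, and the next one is odd.

*R4.* Let $\theta\in(0,\frac12)$ solve $1-2\theta=\theta^{b^2}$. Take
$$
\mu_0=\mu[\theta_2,\theta_4,\dots,\theta_{2k-2}],\qquad
\mu_1=\mu[\theta_1,\theta_3,\dots,\theta_{2k-3}].
$$
Set $\xi_{2j-1}=\xi_{2j}=\chi_j$ for $1\le j<k$, and set $o_j=j\bmod2$ for all $j$. Then $\mu_0(0)=(1-\theta_2)/2=\theta$. Under $\mu_1$, let the coin be the event that an odd number of the first $b$ disturbances equal $0$. Its probability is $(1-\theta_1^b)/2=\theta$, which matches the coin under $\mu_0$. ∎

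### B. The Two Systems

Given a chain, we define systems $\Sigma_0$ and $\Sigma_1$, to be trained under $\mu_0$ and $\mu_1$, respectively. Their observations are constant. Each has three absorbing states, with per-step costs $0$, $\frac12$ and $1$. The cost in every other state is $1$.

The agent has $r+3$ commands: the letters $0,\dots,r$ and two exits, **stop** and **settle**. If $|\mathcal U|\ge r+3$, we map the actions onto the commands. Otherwise, the state includes a pointer to a command. One action advances the pointer cyclically, and every other action issues the indicated command.

For $0\le j<r$, a word *passes test $j$* if deleting all letters except $j$ and $j+1$ leaves one or more copies of the block
$$
\underbrace{j\cdots j}_{b}\,(j+1).
$$
Each test is performed by a deterministic automaton with $b+3$ states. Let $e_j(a):=1$ if the word $a$ fails test $j$, and $e_j(a):=0$ otherwise.

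A word is *valid* if it passes all tests. To obtain one, set $a^{(0)}:=0$, and let $a^{(j+1)}$ consist of $b$ copies of $a^{(j)}$ followed by the letter $j+1$. Then $a^{(r)}$ is valid and has length at most $2b^r$.

The system $\Sigma_i$ operates in three phases.

*1) Selection.* Ignoring the actions, the system runs $\lambda:=\lceil\log_2(4r+1)\rceil$ rounds, each with two tosses of its matched coin. Heads then tails gives the bit $0$, tails then heads gives the bit $1$, and equal tosses give a failure.

Assign distinct $\lambda$-bit strings to one *main* mode and to $4r$ *check* modes
$$
(j,j',\tau),\qquad 0\le j<r,\quad j'\in\{j,j+1\},\quad\tau\in\{0,1\}.
$$
After all rounds, the system enters the mode assigned to its string. Any failure or unassigned string leads to an *idle* mode. In both systems, each non-idle mode has probability $q:=(p(1-p))^\lambda$.

*2) Reading.* Each non-idle mode maintains a hidden register $R\in\{-1,0,1\}$ while the agent issues letters.

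- In the main mode, $R$ starts at $1$ in $\Sigma_0$ and at $0$ in $\Sigma_1$. Each letter $0$ multiplies $R$ by $\xi_0(W_t)$.
- In mode $(j,j',\tau)$, the system runs test $j$. If $j'<r$ and $o_{j'}=i$, then $R$ starts at $(-1)^{i+j+1-j'}$, and each letter $j'$ multiplies it by $\xi_{j'}(W_t)$. Otherwise, $R$ stays at $0$.

*3) Exit.* Suppose that the agent exits after issuing the word $a$. An *alarm* occurs under the following conditions.

| Mode | On **stop** | On **settle** |
|---|---|---|
| main | $R=1$ | never |
| $(j,j',\tau)$ | $e_j(a)=1$ and $R\ge\tau$ | $e_j(a)=1$ |
| idle | never | never |

An alarm leads to the absorbing state of cost $1$. Without an alarm, **stop** leads to cost $0$ and **settle** leads to cost $\frac12$.

Let $T$ be the earliest time at which an absorbing state can be entered after a valid word. Appendix B shows that $T\le20rb^r$ and that each system has at most $800r^2b$ states. If $|\mathcal U|\ge r+3$, then $200rb$ states suffice.

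After a valid word, **stop** is safe in $\Sigma_1$. It is never safe in $\Sigma_0$, because the main mode may be selected and all later disturbances may equal $0$. Next, we show that the check modes cancel almost all statistical evidence of this difference.

**Lemma 6.** *Let $\alpha_i(a)$ be the probability of an alarm in $(\Sigma_i,\mu_i)$ when the word $a$ is followed by **stop**. For every word $a$,*
$$
0\le\alpha_0(a)-\alpha_1(a)\le2^{-b^r}.
$$
*When $a$ is followed by **settle**, the two alarm probabilities are equal.*

*Proof.* For **settle**, both probabilities equal $4q\sum_je_j(a)$.

For **stop**, let $\phi_j:=\theta_j^{|a|_j}$ for $j<r$, and let $\phi_r:=0$. The main mode contributes $q\phi_0$ to $\alpha_0-\alpha_1$.

Since $R\in\{-1,0,1\}$,
$$
\Pr(R\ge0)+\Pr(R\ge1)=1+\mathbb E[R].
$$
Thus the modes $(j,j',0)$ and $(j,j',1)$ together contribute $qe_j(a)(1+\mathbb E[R])$ to $\alpha_i$. By independence, $\mathbb E[R]=(-1)^{i+j+1-j'}\phi_{j'}$ if $j'<r$ and $o_{j'}=i$. Otherwise, $\mathbb E[R]=0$.

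Whichever system owns $j'$, these two modes therefore contribute $qe_j(a)(-1)^{j+1-j'}\phi_{j'}$ to the difference. Summing over the modes,
$$
\frac{\alpha_0(a)-\alpha_1(a)}q
=\phi_0+\sum_{j=0}^{r-1}e_j(a)(\phi_{j+1}-\phi_j)
=\sum_{j=0}^{r-1}\big(1-e_j(a)\big)(\phi_j-\phi_{j+1}),\tag{3}
$$
where the second equality uses $\phi_0=\sum_{j<r}(\phi_j-\phi_{j+1})$.

If $j\le r-2$ and $a$ passes test $j$, then $|a|_j=b|a|_{j+1}$, so $\phi_j=\phi_{j+1}$. Hence only the term $j=r-1$ can survive in the last sum. If it does, then $|a|_{r-1}\ge b$, and the term equals $\phi_{r-1}\le\theta_{r-1}^b\le2^{-b^r}$. ∎

**Theorem 2.** *Let $b\ge2$. Suppose that $n\ge800r^2b$, or that $n\ge200rb$ and $|\mathcal U|\ge r+3$. Then, in each regime,*

**a)** $N_1\ge2^{b^r}/3$;

**b)** $N_2\ge2^{b^r}/3$ *whenever $H>40rb^r$.*

*Proof.* We first show, for each problem, that no answer is correct for both systems.

*a)* Consider the trace consisting of the selection phase, a valid word and **stop**, with all costs so far equal to $1$. It is feasible in both systems. The range of the next cost is $\{0,1\}$ in $\Sigma_0$ and $\{0\}$ in $\Sigma_1$. For any representation, the two joint ranges in (2) are thus at distance at least $1$. They cannot both lie within $\delta<1/2$ of one prediction.

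*b)* Until it exits, a strategy issues the same actions in both systems. There are two cases.

- If it never exits, or exits with **stop**, its worst-case cost in $\Sigma_0$ is $1$. There, a valid word followed by **settle** achieves $1-\gamma^T/2$.
- If it exits with **settle**, its worst-case cost in $\Sigma_1$ is at least $1-\gamma^T/2$. There, a valid word followed by **stop** achieves $1-\gamma^T$.

Every strategy therefore loses at least $\gamma^T/2$ in one of the systems. Since $2T\le H-1$, we have $\gamma^T>\sqrt\varepsilon\ge2\varepsilon$. Hence the loss exceeds $\varepsilon$.

We now couple two runs of a learner, one on $(\Sigma_0,\mu_0)$ and one on $(\Sigma_1,\mu_1)$, using the same private randomness. By Lemma 5, both pairs are allowed in the regime, and the learner has the same prior information in both runs.

Within an episode, all outputs are constant until the exit. Given the earlier episodes and the private randomness, the word and the exit command are therefore independent of the current disturbances. The later outputs depend only on the exit command and on whether an alarm occurred. By Lemma 6, if the runs agree so far, we can couple the next episode to disagree with probability at most $2^{-b^r}$. The final answers then differ with probability at most $N2^{-b^r}$.

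The first run gives an answer correct for $\Sigma_0$ with probability at least $2/3$. In R3, this uses the fact that $\mu_0$ is uniform. The second run thus gives a wrong answer with probability at least $2/3-N2^{-b^r}$. This must be at most $1/3$, which proves both bounds. ∎

### C. The Sample Complexity

We can now combine the upper and lower bounds.

**Theorem 3.** *Fix $k,\mathcal U,\mathcal Y$ and $\mathcal C$, and let Assumptions 1 and 2 hold. Let $r=1,\ k,\ k,\ 2k-1$ in R1, R2, R3, R4, respectively. For all sufficiently large $n$ and $H$,*
$$
\ln N_1=\Theta(n^r),\qquad\ln N_2=\Theta\big(\min\{n^r,H\}\big).
$$
*The constants do not depend on $\delta\in[0,1/2)$, $\varepsilon\in(0,1/4]$ or $\gamma$.*

*Proof.* The upper bounds follow from Theorem 1 and Lemma 2. For the lower bounds, apply Theorem 2 with $b=\lfloor n/(800r^2)\rfloor$ for Problem 1, and with
$$
b=\left\lfloor\min\left\{\frac n{800r^2},\ \Big(\frac{H-1}{40r}\Big)^{1/r}\right\}\right\rfloor
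$$
for Problem 2. ∎

In particular, allowing a Hausdorff error of nearly $1/2$ does not lower the exponent, however large the learned representation is. Next, we let the alphabets grow.

**Theorem 4.** *Let $n\ge1600$, $k=\lfloor n/800\rfloor$ and $|\mathcal U|=2k+2$. Under Assumptions 1 and 2,*
$$
N_1\le2^{O(n\log n)}\quad\text{in R1},\qquad
N_1=2^{2^{\Theta(n)}}\quad\text{in R2, R3 and R4}.
$$
*The same bounds hold for $N_2$ when $H>40r2^r$.*

*Proof.* In R1, the proof of Theorem 1 with $\Delta_n=(k|\mathcal U|)^{-4n}$ gives a budget of $12(k|\mathcal U|)^{4n}+1$.

In the other regimes, $k\le r\le2k-1$, so $n\ge400r$ and $|\mathcal U|\ge r+3$. Theorem 2 with $b=2$ gives the lower bound $2^{2^k}/3$. Lemma 2 gives the upper bound $N(4^n)=2^{2^{O(n)}}$. ∎

**Remark 1.** In R1 and R3, the learner must answer on exactly the same instances, namely those with uniform disturbances. The whole gap between the two regimes is the price of avoiding a wrong answer when the disturbances are not uniform.

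**Remark 2.** Both partial observation and the worst-case criterion are needed for these rates. Fix the alphabets, apart from the observations in the first case below.

- If the state is observed, traces of length $n$ contain every reachable transition. Lemma 2 then gives a budget of $\exp(O(n))$.
- For the expected cost, one can enumerate the $\exp(O(n\log n))$ systems and a net of laws with total variation mesh $\varepsilon/H$. Some resulting model matches the true $H$-step law within $\varepsilon$ under every strategy. Testing an optimal strategy of each model by sampling gives loss $O(\varepsilon)$ from $\exp(O(n\log n))\operatorname{poly}(H/\varepsilon)$ episodes.

## V. Numerical Example

We illustrate the cancellation for a single coin of unknown bias, so that $k=2$ and $r=3$. With $b=2$, the equation $1-2\theta=\theta^4$ gives
$$
\theta\approx0.4746,\qquad\mu_0(0)\approx0.4746,\qquad\mu_1(0)\approx0.3874.
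$$
The alarm probabilities on **stop** satisfy
$$
\begin{aligned}
\alpha_0/q&=\phi_0+e_0(2-\phi_0)+e_1(2+\phi_2)+e_2(2-\phi_2),\\
\alpha_1/q&=e_0(2-\phi_1)+e_1(2+\phi_1)+2e_2.
\end{aligned}
$$
Evaluating them on $a^{(0)},\dots,a^{(3)}$ gives the following values.

| Word | Tests passed | $\alpha_0/q$ | $\alpha_1/q$ |
|---|---|---|---|
| 0 | none | $6$ | $6$ |
| 001 | 0 | $4+\theta^2$ | $4+\theta^2$ |
| 0010012 | 0, 1 | $2$ | $2$ |
| 001001200100123 | 0, 1, 2 | $\theta^8\approx0.0026$ | $0$ |

The systems agree exactly on the first three words. On the last word, an alarm is feasible in only one of them. With $b=10$, both coins are within $2^{-11}$ of fair, and the alarm probabilities differ by at most $2^{-1000}$ on every word.

## VI. Conclusions

We determined how much random data is needed to learn worst-case information states for finite systems with observable costs and no rare disturbances. For fixed alphabets, the logarithm of the sample complexity has order $n^r$, where $r-1$ counts the free parameters of the true disturbance law and of a competing one. For near-optimal control, it has order $\min\{n^r,H\}$.

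These rates are worst-case over systems and laws. The constants are large, and we make no claim of computational efficiency. A natural next step is to identify conditions on the observations under which conditional ranges can be learned from polynomially many episodes.

## Appendix A - Proof of the Polynomial Bound in One Variable

In this appendix, we treat the case $v=1$ of Lemma 4 by Liouville's classical argument. Here $k=2$, and the parameter ranges over $[1/8,7/8]$.

**Lemma 7.** *Let $G\in\mathbb Z[x]$ be positive on $[1/8,7/8]$, with degree at most $D\ge1$ and $\|G\|_1\le L$, where $L\ge8$. Then $G\ge(DL^2)^{-D}$ on this interval.*

*Proof.* If the minimum is attained at an endpoint, it is a positive integer multiple of $8^{-D}$, and the claim follows. Otherwise, $G$ is nonconstant and the minimum is attained at a root $x_1$ of $G'$.

Let the primitive minimal polynomial of $x_1$ have leading coefficient $A>0$ and roots $x_1,\dots,x_d$. It divides $G'$ in $\mathbb Z[x]$, so $d\le D$, and its Mahler measure satisfies
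$$
A\prod_i\max\{1,|x_i|\}\le\|G'\|_1\le DL.
$$
The number $A^D\prod_iG(x_i)$ is an integer multiple of a resultant, and it is nonzero because $G(x_1)\ne0$. Using $|G(x_i)|\le L\max\{1,|x_i|\}^D$ for $i\ge2$, we obtain
$$
1\le G(x_1)\,L^{d-1}(DL)^D\le G(x_1)(DL^2)^D.\qquad∎
$$

## Appendix B - Proof of the Size and Time Bounds

In this appendix, we verify the bounds stated in Subsection IV-B.

**Lemma 8.** *Each system $\Sigma_i$ has at most $200rb$ states without the pointer, and at most $800r^2b$ states with it. In both cases, $T\le20rb^r$.*

*Proof.* We have $2^\lambda\le8r$ and $\lambda\le3r$. During selection, the state records:

- the bits obtained so far, or a failure and the round number, with at most $2^\lambda+\lambda\le11r$ possibilities;
- the position in the round, with $2(b+1)\le3b$ possibilities;
- one bit for each of the two tosses.

This takes at most $132rb$ states.

The automaton for a test has a start state, $b$ counting states, an accepting state and a rejecting sink. The check modes therefore take at most $4r\cdot3(b+3)\le30rb$ states. The main mode, the idle mode and the absorbing states take $6\le3rb$ states. The total is below $200rb$, and the pointer multiplies it by at most $r+3\le4r$.

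Selection lasts $2\lambda(b+1)\le9rb$ steps. The word $a^{(r)}$ and an exit use at most $2b^r+1$ commands, each requiring at most $4r$ steps. Hence $T\le9rb+4r(2b^r+1)\le20rb^r$. ∎
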